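# Max consensus with dependent data: sharp limits for estimating the number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sensors of an anonymous network can estimate their number by drawing $M$ random values each and computing $M$ maxima. With independent values, the standard estimator has worst-case mean square error about $n^2/M$ over networks of at most $n$ sensors. Varagnolo, Pillonetto and Schenato noticed in simulations that one kind of dependence, range consensus, does slightly better. We determine how much can be gained when the $M$ values of a sensor may have any joint law, chosen with knowledge of $n$. Let $M,n\to\infty$. If $M=o(n)$, nothing is gained to first order. If $M/n\to c\in(0,\infty)$, the minimax error is $(\kappa(c)+o(1))n^2/M$ for an explicit function $\kappa$, with $\kappa(1)\approx0.28$. If $n\log n\ll M\ll n^2$, it is $\exp(-(\pi^2/6+o(1))M/n)$. The exponent remains of order $M/n$ up to $M=2^{(1-\theta)n}$, for every fixed $\theta\in(0,1)$, and a classical construction shows that the base 2 cannot be increased. All results concern the coordinatewise maximum.

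**Index Terms**—anonymous networks, size estimation, max consensus, minimax risk, complete mixability

## I. INTRODUCTION

Max consensus is among the simplest distributed computations. It ends in finite time, tolerates repeated messages, and treats each coordinate of a vector separately. Since the law of a maximum depends on the number of participants, it can be used to count them.

In [1], each of $S$ sensors draws $M$ independent values. The best unbiased estimator of $S^{-1}$ from the $M$ maxima is shown to have relative variance $1/M$, whichever continuous, strictly increasing distribution function is used; see also [2]–[4]. The same paper reports that computing minima together with maxima gives a small improvement at equal communication cost. A minimum of $y$ is a maximum of $-y$, so this is still max consensus, applied to dependent coordinates. We ask how large the improvement can be made.

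Particular dependent designs are well known in data sketching. Stochastic averaging [5] sends each item to one coordinate. The sketches of [6], [7] use dependence to improve similarity estimates, and experiments in [8] show that it reduces estimation errors for small sets. Other works measure the cost in bits [9], [10]. We know of no earlier lower bound covering all joint laws of $M$ real coordinates, nor of a determination of the best law.

One can also change the consensus function. Averaging Bernoulli variables in exact arithmetic gives exponentially small error [2]. Keeping the $M$ largest of the sensors' scalar draws [11] counts exactly when $M\ge n$. Such protocols lie outside our model, and we do not claim to outperform them. Our lower bounds quantify how far coordinatewise maxima must remain from exact counting.

Here we optimize jointly over the law and the estimator. The error is governed by the probability that a sensor attains none of the maxima. Harris' inequality turns the minimization of this probability into a packing problem. We solve that problem and turn its solution into a matching protocol.

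Sec. II states the problem and discusses two examples. Sec. III treats $M=O(n)$, Sec. IV finds the optimal error exponent, and Sec. V treats very large $M$. Sec. VI concludes. Proofs are in the Appendix.

## II. MAX CONSENSUS WITH DEPENDENT DATA

### A. Problem formulation

A connected network has $S$ sensors, where $1\le S\le n$ and $n$ is known. The strategy has three steps:

1. the sensors draw independent vectors $y_1,\dots,y_S\in\mathbb R^M$ from a common Borel probability law $p$;
2. they compute $\mathbf f=(f_1,\dots,f_M)$, where $f_m=\max_i y_{i,m}$;
3. they output $\widehat S=\Psi(\mathbf f)$.

The pair $(p,\Psi)$ may depend on $M$ and $n$, but not on $S$. The law $p$ may have atoms and arbitrarily dependent coordinates. We measure the error on $S$, rather than on $S^{-1}$, and study

$$R(M,n):=\inf_{p,\Psi}\ \max_{1\le S\le n}\mathbb E_S\big[(\widehat S-S)^2\big].\tag{1}$$

Logarithms are natural unless a base is shown.

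### B. Motivating example 1: independent and antithetic coordinates

For independent uniform coordinates, $-\sum_m\log f_m$ is Gamma distributed with shape $M$ and rate $S$ [1]. For $M>2$, the maximum likelihood estimator therefore has error

$$\mathbb E_S\big[(\widehat S-S)^2\big]=S^2\frac{M+2}{(M-1)(M-2)}.\tag{2}$$

Range consensus uses $M/2$ independent pairs $(y,-y)$. From its likelihood [1, Equ. (49)], the Fisher information is $\frac M2(S^{-2}+(S-1)^{-2})$, against $MS^{-2}$ for independent coordinates. The gain in information is thus a factor $1+O(1/S)$.

### C. Motivating example 2: one coordinate per sensor

Let each sensor write a uniform value in one random coordinate and a fixed low value in all the others. This is stochastic averaging. If $M/n\to c\in(0,\infty)$, Prop. 3 below gives error at most $(\kappa_1(c)+o(1))n^2/M$, where

$$\kappa_1(c)=\frac1{1-e^{-1/c}}-c.\tag{3}$$

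This gain persists in large networks, but $\kappa_1(c)$ tends only to $1/2$ as $c\to\infty$.

### D. Discussion on the motivating examples

In both examples, dependence helps by spreading the maxima over more sensors. To make this precise, attach to each vector $y$ an independent uniform tie-breaker $u\in[0,1]$, and let $\mu$ be the law of $x=(y,u)$. Say that $x'$ *beats* $x$ in coordinate $m$ if $(y'_m,u')>(y_m,u)$ lexicographically.

A sensor is *hidden* if in every coordinate some other sensor beats it. Otherwise it is a *winner*. Let $g_s$ be the probability that a given sensor is hidden by $s$ independent rivals. Let $h(\lambda)$ be the same probability with a Poisson($\lambda$) number of rivals. Both functions are nondecreasing.

Define

$$\varphi(t):=-\log(1-e^{-t}),\qquad t>0.$$

This function is decreasing, is its own inverse, and has integral $\pi^2/6$. Its average over $(0,L)$ decreases continuously from $\infty$ to $0$. Hence each $c>0$ determines unique $L,\tau>0$ through

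$$c\int_0^L\varphi(t)\,dt=L,\qquad \tau=\varphi(L).$$

Since $\int_0^L\varphi=\int_0^\infty\min(\varphi,L)$, we have

$$c\int_\tau^\infty\varphi(t)\,dt=L(1-c\tau),\tag{4}$$

and in particular $c\tau<1$. Set

$$\varepsilon(c):=(1-c\tau)e^{-L}+c\int_0^\tau(1-e^{-t})\,dt,\qquad \kappa(c):=\frac{c\,\varepsilon(c)}{1-\varepsilon(c)}.\tag{5}$$

The function $\varepsilon$ is continuous, and $(1-c\tau)e^{-L}\le\varepsilon(c)\le e^{-L}$. As $c\to\infty$ we have $L/c\to\pi^2/6$ and $c\tau\to0$. Therefore

$$\lim_{c\to\infty}\frac{-\log\varepsilon(c)}{c}=\frac{\pi^2}{6}.\tag{6}$$

**Proposition 1.** For every law $p$ on $\mathbb R^M$ and every $\lambda>0$,

$$h(\lambda)\ge\varepsilon(M/\lambda)\qquad\text{and}\qquad h(\lambda)\ge1-M/\lambda.$$

## III. SPECIAL CASE: $M$ AT MOST PROPORTIONAL TO $n$

Hidden sensors force an error on every estimator, biased or not.

**Proposition 2.** For every $\eta\in(0,1)$ there are $\gamma,C>0$ with the following property. For all $M,n,p,\Psi$ and all $\beta\in[1/n,1]$, with $\lambda=(1-\eta)n$,

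$$\max_{1\le S\le n}\mathbb E_S\big[(\widehat S-S)^2\big]\ge(1-e^{-\gamma\beta n})\frac{\lambda h(\lambda)}{1+\beta-h(\lambda)}-Cn^2e^{-\gamma\beta n}.\tag{7}$$

We next describe a matching protocol. A *$c$-list* is a random list $(t_1,\dots,t_N)$ with two properties:

- for some constants $d$ and $T$, we have $0\le N\le d$ and all entries lie in $[0,T]$;
- the expected number of entries in each interval $I\subseteq[0,T]$ is $c|I|$.

Its *cost* is $\mathbb E\prod_{j\le N}(1-e^{-t_j})$, the empty product being 1.

Fix a $c$-list and a step $\Delta>0$, and let $M\ge d$. Each sensor independently draws a list and a uniform *tag* $\sigma\in[0,1)$. It assigns its entries to distinct, uniformly random coordinates, which we call *active*. It then sets

$$y_m=\begin{cases}-\lfloor t/\Delta\rfloor-\sigma&\text{if entry }t\text{ is assigned to }m,\\ y_*:=-T/\Delta-2&\text{if }m\text{ is not active.}\end{cases}\tag{8}$$

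Small entries thus have high priority, and each $f_m\ne y_*$ reveals the tag of the sensor that produced it. Let $\widehat K$ be the number of distinct tags revealed. Define

$$\widehat V:=p\{y:\ y_m>f_m\text{ for some }m\},\qquad \widehat S:=\min\{n,\widehat K/\widehat V\},\tag{9}$$

with $\widehat S=n$ if $\widehat V=0$. These quantities are functions of $\mathbf f$.

**Proposition 3.** Let $n\to\infty$ and $M/n\to c\in(0,\infty)$.

(a) Fix a $c$-list of cost $\omega_0$, and suppose that $\omega:=\omega_0+d\Delta<1$. Then the protocol (8)–(9) satisfies

$$\limsup\ \frac1n\max_{1\le S\le n}\mathbb E_S\big[(\widehat S-S)^2\big]\le\frac{\omega}{1-\omega}.$$

(b) For every $\delta>0$ there is a $c$-list of cost at most $\varepsilon(c)+\delta$.

Equ. (3) follows from (a) by taking one entry, uniform on $[0,1/c]$, and letting $\Delta\to0$. In the lists of (b), a fraction $c\tau$ of the sensors have a single entry below $\tau$. Nearly all the others have many entries above $\tau$, coupled so that $\sum_j\varphi(t_j)$ is constant.

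Together these propositions give our first main result.

**Proposition 4.** If $M,n\to\infty$ and $M/n\to c\in[0,\infty)$, then, with $\kappa(0):=1$,

$$R(M,n)=(\kappa(c)+o(1))\,\frac{n^2}{M}.\tag{10}$$

The table gives the coefficient of $n^2/M$, rounded.

| $c$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Independent coordinates, Equ. (2) | 1 | 1 | 1 | 1 |
| Stochastic averaging, Equ. (3) | 0.66 | 0.58 | 0.54 | 0.52 |
| Optimum, Equ. (10) | 0.53 | 0.28 | 0.081 | 0.0056 |

## IV. SPECIAL CASE: $M$ MUCH LARGER THAN $n$

When the network is small compared with the number of maxima, the error (2) decays only as $1/M$. The best dependent design has exponentially small error, and its exponent can be found exactly.

**Proposition 5.** If $n\to\infty$, $M/(n\log n)\to\infty$ and $M/n^2\to0$, then

$$R(M,n)=\exp\left(-\Big(\frac{\pi^2}{6}+o(1)\Big)\frac Mn\right).\tag{11}$$

The upper bound holds without the assumption $M/n^2\to0$.

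The protocol repeats (8) on independent blocks of coordinates, with one tag per sensor, and outputs the number of tags seen.

## V. DISCUSSION FOR VERY LARGE $M$

The lower bound in (11) uses a Poisson number of rivals. For $M\gg n^2$, the probability that this number exceeds $n$ swamps the probability being estimated, and the argument fails.

Some restriction on $M$ is necessary. The lexicographic construction of suitable families of orders in [12] eventually gives doubly exponential decay. Lower bounds for such families, which must serve every subset of a given size of a finite label set, appear in [13]. Part (a) below applies to arbitrary laws and locates the transition for the estimation problem. Part (b) is the classical construction, restated in our model.

**Proposition 6.** (a) If $\theta\in(0,1)$, $n\ge1+10/\theta$ and $M\le2^{(1-\theta)n}$, then

$$R(M,n)\ge\frac1{16}\exp\left(-\frac{160\,M}{\theta(n-1)}\right).$$

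(b) If $n\ge2$ and $k:=\lfloor M/(n2^n)\rfloor\ge1$, then $R(M,n)\le n^3\,2^{-2^k}$.

Fix $\theta$ and let $n\to\infty$. By (a) and Prop. 5, $\log(1/R)$ is of order $M/n$ throughout $n\log n\ll M\le2^{(1-\theta)n}$. By (b), it exceeds every power of $M$ once $M\ge2^{(1+\theta)n}$.

## VI. CONCLUSIONS

The advantage of range consensus observed in [1] is a small instance of a much larger effect. Dependence gives no first-order gain when $1\ll M\ll n$. It gives exactly the factor $\kappa(c)$ when $M\sim cn$, and exponential decay with constant $\pi^2/6$ when $n\log n\ll M\ll n^2$.

We have not determined whether the constant $\pi^2/6$ persists from $M\asymp n^2$ up to the threshold of Prop. 6. Our near-optimal lists rely on an existence theorem for couplings, so explicit samplers would be useful. The effect of quantizing the tags also remains to be studied.

## APPENDIX

Let $B$ be the set of the winners' data $x=(y,u)$, and let $K=|B|$. The set $B$ determines $\mathbf f$. Let $D(B)$ be the set of points beaten in every coordinate by some member of $B$, and put $G=\mu(D(B))$. Then $g_s=\mathbb E_s[G]$. For $S=0$ we have $B=\emptyset$ and $G=0$.

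The following factorization is the analogue of a familiar one for convex hulls; see [14].

**Lemma 1.** With respect to a measure independent of $S$, the law of $B$ has density $\frac{S!}{(S-K)!}G^{S-K}$ for $K\le S$, and $0$ for $K>S$.

*Proof.* Almost surely the tie-breakers are distinct. A subset $B$ of the sample is then its winner set if and only if $B$ is its own winner set and all other sample points lie in $D(B)$. There are $\binom SK$ choices of indices for $B$. Take as reference measure $\sum_{k\le M}\mu^{\otimes k}/k!$, restricted to sets that are their own winner sets. $\square$

**Proof of Prop. 1.** Let $A_m(x)$ be the set of points that beat $x$ in coordinate $m$, and let $r_m(x)=\mu(A_m(x))$. Because of the tie-breaker, $r_m(x)$ is uniform on $[0,1]$ when $x\sim\mu$.

Fix $x$. The numbers of Poisson rivals in the cells of the partition generated by $A_1(x),\dots,A_M(x)$ are independent. Each event "some rival lies in $A_m(x)$" is increasing in these numbers. Harris' inequality [15] states that increasing events of independent variables are positively correlated. Hence

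$$h(\lambda)\ge\mathbb E\prod_m(1-e^{-\lambda r_m})=\mathbb E\exp\Big(-\sum_m\varphi(\lambda r_m)\Big).$$

Put $c=M/\lambda$, take the corresponding $L$ and $\tau$, and define

$$\ell(w)=\begin{cases}e^{-L}w,&0\le w\le L,\\ e^{-L}(L+1)-e^{-w},&w>L.\end{cases}$$

This function is nonnegative and concave with $\ell(0)=0$, so it is subadditive. The tangent to $e^{-w}$ at $L$ shows that $e^{-w}\ge e^{-L}(L+1)-\ell(w)$ for all $w\ge0$. Therefore

$$h(\lambda)\ge e^{-L}(L+1)-\sum_m\mathbb E\,\ell(\varphi(\lambda r_m))\ge e^{-L}(L+1)-c\int_0^\infty\ell(\varphi(t))\,dt.$$

Splitting the integral at $\tau$ and using (4) gives

$$c\int_0^\infty\ell(\varphi(t))\,dt=c\tau e^{-L}(L+1)-c\int_0^\tau(1-e^{-t})\,dt+e^{-L}L(1-c\tau).$$

Substitution yields $h(\lambda)\ge\varepsilon(c)$. The second claim is the union bound $1-h(\lambda)\le\sum_m\mathbb E\,e^{-\lambda r_m}\le M/\lambda$. $\square$

**Proof of Prop. 2.** Clipping $\Psi$ to $[1,n]$ does not increase the left side of (7), so assume it is clipped. For an empty network, output 0.

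Let $\Lambda$ be Gamma distributed with rate $\beta$ and shape $\alpha=\beta(1-2\eta/3)n$. Given $\Lambda$, let $S$ be Poisson($\Lambda$). By Lemma 1, the joint density of $(\Lambda,B,S)$ is proportional to

$$\Lambda^{\alpha+K-1}e^{-(1+\beta-G)\Lambda}\cdot e^{-\Lambda G}\frac{(\Lambda G)^{S-K}}{(S-K)!}.$$

Thus, given $B$, the variable $\Lambda$ is Gamma with shape $\alpha+K$ and rate $1+\beta-G$. Given $(B,\Lambda)$, the variable $S-K$ is Poisson($\Lambda G$). It follows that

$$\operatorname{var}(S\mid B)=G\,\mathbb E[\Lambda\mid B]+G^2\frac{\mathbb E[\Lambda\mid B]}{1+\beta-G}\ge\mathbb E[\Lambda\mid B]\frac{G}{1+\beta-G}.$$

The estimator is a function of $B$. The map $G\mapsto G/(1+\beta-G)$ is convex and increasing, and $\mathbb E[G\mid\Lambda]=h(\Lambda)$. Consequently

$$\mathbb E\big[(\widehat S-S)^2\big]\ge\mathbb E\frac{\Lambda h(\Lambda)}{1+\beta-h(\Lambda)}\ge\mathbb P(\Lambda\ge\lambda)\frac{\lambda h(\lambda)}{1+\beta-h(\lambda)}.\tag{12}$$

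The left side of (12) is at most the left side of (7) plus $\mathbb E[S^2;S>n]$.

Chernoff bounds give a constant $\gamma=\gamma(\eta)>0$ such that

$$\mathbb P(\Lambda<\lambda)\le e^{-\gamma\beta n},\qquad\mathbb P(S>n)\le2e^{-2\gamma\beta n}.$$

For the second bound, split according to whether $\Lambda>(1-\eta/3)n$. Also $\mathbb E\Lambda^4\le((\alpha+3)/\beta)^4\le(4n)^4$, so $\mathbb ES^4=O(n^4)$. By Cauchy–Schwarz, $\mathbb E[S^2;S>n]\le Cn^2e^{-\gamma\beta n}$. This proves (7). $\square$

**Proof of Prop. 3(a).** Constants in this proof may depend on $c$, $\Delta$ and the list. Write $\widehat G=1-\widehat V=p\{y\le\mathbf f\}$, where vectors are compared coordinatewise. The maximum of no vectors is $(y_*,\dots,y_*)$. Put $\hat g_s=\mathbb E_s[\widehat G]$ and $q_s=\mathbb E_s[\widehat G^2]$. Note that $\hat g_s$ is nondecreasing.

*Step 1: the probability of not being seen.* Call a sensor *covered* if, for each of its entries $t_j$, some rival places an entry at most $t_j+\Delta$ in the same coordinate. This event does not involve the tags. It holds whenever the sensor's vector is at most the maximum of its rivals' vectors.

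Condition on the sensor's entries and coordinates, and let $t_j'=\min(t_j+\Delta,T)$. One rival covers entry $j$ with probability $ct_j'/M$. It is active in two specified coordinates with probability $O(M^{-2})$. By inclusion–exclusion, $n$ rivals cover the sensor with probability

$$\sum_{I\subseteq\{1,\dots,N\}}(-1)^{|I|}\Big(1-\frac cM\sum_{j\in I}t_j'+O(M^{-2})\Big)^n\longrightarrow\prod_j(1-e^{-t'_j}).$$

The limit is at most $\prod_j(1-e^{-t_j})+d\Delta$. Bounded convergence gives

$$\limsup\hat g_n\le\limsup\mathbb P(\text{covered by }n\text{ rivals})\le\omega.\tag{13}$$

*Step 2: a second moment.* Let $Z_i$ indicate that $y_i$ is at most the maximum of the other vectors. Active values of different sensors are almost surely distinct. Hence $S-\widehat K=\sum_iZ_i$, and $Z_1Z_2=1$ exactly when both $y_1$ and $y_2$ are at most the maximum of the remaining vectors. For $S\ge2$ we obtain

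$$\mathbb E_S[Z_1]=\hat g_{S-1},\qquad\mathbb E_S[Z_1Z_2]=q_{S-2},\qquad\mathbb E_S[Z_1\widehat G]=q_{S-1}.$$

Since $S\widehat V-\widehat K=\sum_iZ_i-S\widehat G$, expanding the square gives

$$\mathbb E_S\big[(\widehat K-S\widehat V)^2\big]=S(\hat g_{S-1}-q_{S-2})+S^2(q_S-2q_{S-1}+q_{S-2}).\tag{14}$$

The number $q_s$ is the probability that two fresh vectors are both at most the maximum of $s$ others. These two vectors have at most $2d$ active values in total. Conditionally on them, inclusion–exclusion writes this probability as a sum of at most $4^d$ terms $\pm(1-z)^s$, with $z\in[0,1]$ independent of $s$. As $S^2z^2(1-z)^{S-2}\le4$, the last term of (14) is at most $4^{d+1}$.

Changing one coordinate of $\mathbf f$ changes $\widehat G$ by at most $d/M$, because this bounds the probability of being active there. So $\hat g_S-\hat g_{S-2}\le2d^2/M$. Using also $q_{S-2}\ge\hat g_{S-2}^2$, we get

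$$\mathbb E_S\big[(\widehat K-S\widehat V)^2\big]\le S\hat g_S(1-\hat g_S)+O(1)\tag{15}$$

uniformly in $S\le n$. The case $S=1$ is trivial.

*Step 3: concentration.* Replacing one sensor changes $\widehat G$ by at most $2d^2/M$. McDiarmid's inequality [16] therefore gives

$$\mathbb P_S(\widehat G>\hat g_S+z)\le\exp\big(-z^2M^2/(2d^4n)\big),\qquad z>0.$$

By (13), $1-\hat g_S$ is bounded away from zero for $S\le n$ and large $n$. For fixed $\eta\in(0,1)$, the event $\widehat V\ge(1-\eta)(1-\hat g_S)$ thus fails with probability $e^{-\Omega(n)}$.

On this event use $|\widehat S-S|\le|\widehat K-S\widehat V|/\widehat V$, and off it use $|\widehat S-S|\le n$. By (15), uniformly in $S\le n$,

$$\mathbb E_S\big[(\widehat S-S)^2\big]\le\frac{n\hat g_n}{(1-\eta)^2(1-\hat g_n)}+O(1).$$

Apply (13) and let $\eta\to0$. $\square$

**Proof of Prop. 3(b).** We use the following theorem of Wang and Wang [17]. Suppose a law has a monotone density on its support $[a,b]$, and its mean $\bar x$ satisfies

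$$a+\frac{b-a}{d}\le\bar x\le b-\frac{b-a}{d}.$$

Then there are $d$ random variables, each with this law, whose sum is constant. The idea of separating the large values and mixing the rest to a constant also comes from their work on convex minimization.

Let $t$ be uniform on $[\tau,T]$. Then $\varphi(t)$ has support $[a,L]$, where $a=\varphi(T)$, and a decreasing density proportional to $1/(e^x-1)$. Its mean is

$$\bar x=\frac1{T-\tau}\int_\tau^T\varphi.$$

As $T\to\infty$ we have $\bar x\to0$ and $a/\bar x\to0$. The ratio $(L-a)/(\bar x-a)$ is continuous in $T$ and tends to infinity. It is therefore an integer $d\ge2$ along a sequence $T\to\infty$.

For these $T$ the theorem applies. It gives $t_1,\dots,t_d$, each uniform on $[\tau,T]$, with

$$\sum_j\varphi(t_j)=d\bar x=L+(d-1)a\ge L.$$

Moreover $d\bar x=(L-a)\bar x/(\bar x-a)\to L$. Put

$$\rho:=\frac{c(T-\tau)}d=\frac{c\int_\tau^T\varphi}{d\bar x}.$$

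By (4), $\rho\le1-c\tau$ and $\rho\to1-c\tau$.

With probability $c\tau$, take a single entry uniform on $[0,\tau]$. With probability $\rho$, take $(t_1,\dots,t_d)$. Otherwise take the empty list. This is a $c$-list, and its cost is at most

$$c\int_0^\tau(1-e^{-t})\,dt+\rho e^{-L}+(1-c\tau-\rho)\longrightarrow\varepsilon(c).\qquad\square$$

**Proof of Prop. 4.** Let $c>0$. Prop. 3, with $\delta$ and then $\Delta$ chosen small, gives $\limsup R/n\le\varepsilon(c)/(1-\varepsilon(c))$. Prop. 1 and Prop. 2, with $\beta=n^{-1/2}$, give

$$\liminf\frac Rn\ge(1-\eta)\frac{\varepsilon(c/(1-\eta))}{1-\varepsilon(c/(1-\eta))}.$$

Let $\eta\to0$.

For $c=0$ the upper bound is (2). For the lower bound take $\beta=\sqrt M/n$ and use $h(\lambda)\ge1-M/\lambda$. The first term in (7) is at least $(1-o(1))\lambda^2/M$. The subtracted term is $Cn^2e^{-\gamma\sqrt M}=o(n^2/M)$. Again let $\eta\to0$. $\square$

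**Proof of Prop. 5.** Take $\beta=1$ in (7). By Prop. 1 and (6), the first term is at least

$$\exp\left(-\Big(\frac{\pi^2}6+o(1)\Big)\frac{M}{(1-\eta)n}\right).$$

This is $e^{-o(n)}$, so the subtracted term $Cn^2e^{-\gamma n}$ is negligible. Letting $\eta\to0$ proves the lower bound.

For the upper bound fix a large $c$. Choose a $c$-list and $\Delta$ with $\omega<2\varepsilon(c)<1$. Form $r=\lfloor M/\lceil cn\rceil\rfloor$ blocks of $\lceil cn\rceil$ coordinates, and leave the remaining coordinates inactive. Apply (8) with independent lists and assignments in the blocks, but with one tag per sensor.

A sensor whose tag is not revealed is covered in every block, and these $r$ events are independent. By (13), for large $n$ and all $S\le n$,

$$\mathbb E_S\big[(S-\widehat K)^2\big]\le n\,\mathbb E_S[S-\widehat K]\le n^2(2\varepsilon(c))^r.$$

Since $M/(n\log n)\to\infty$, we obtain $\limsup(n/M)\log R\le\log(2\varepsilon(c))/c$. Let $c\to\infty$ and use (6). $\square$

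**Proof of Prop. 6(a).** Put $s=n-1$. By Lemma 1, the density of $B$ for $n$ sensors is at least $G$ times its density for $s$ sensors. The minimum of the two densities therefore has integral at least $g_s$. Since $(\widehat S-n)^2+(\widehat S-s)^2\ge1/2$, the worst-case error is at least $g_s/4$.

To bound $g_s$, we construct dependent points $x_0,\dots,x_s$, each with law $\mu$. Their joint law will have small relative entropy, yet $x_0$ will be hidden with probability at least $1/2$. The construction uses conditionally independent copies, a device familiar from entropy proofs such as [18].

*One step.* Suppose $x_0,\dots,x_t$ have been constructed. Let $U$ be the set of coordinates in which none of $x_1,\dots,x_t$ beats $x_0$, and put $a_t=\mathbb E|U|$. Thus $a_0=M$.

Form $W\subseteq U$ by keeping each element independently with probability $\rho_t$. Draw $(x_{t+1},U')$ from the conditional law of $(x_0,U)$ given $W$, conditionally independently of everything constructed so far. Then $x_{t+1}\sim\mu$.

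Put $k=\mathbb E|W|=\rho_ta_t$ and $z=\mathbb E|U\cap U'|$. Since $W\subseteq U\cap U'$, we have $z\ge k$. Also

$$z=\sum_m\mathbb E\big[\mathbb P(m\in U\mid W)^2\big]\ge a_t^2/M.$$

The pairs $(x_0,U)$ and $(x_{t+1},U')$ are exchangeable. Their tie-breakers differ almost surely, because $W$ takes finitely many values. So $x_{t+1}$ beats $x_0$ on half of $U\cap U'$ in expectation, and

$$a_t-a_{t+1}\ge\frac z2\ge\frac12\max\{\rho_ta_t,\ a_t^2/M\}.\tag{16}$$

Let $I_t$ be the mutual information between $x_{t+1}$ and $(x_0,\dots,x_t)$. It vanishes if $k=0$. Otherwise, the Markov chain

$$(x_0,\dots,x_t)\to U\to W\to U'\to x_{t+1}$$

and the symmetry between $U$ and $U'$ give

$$I_t\le I(U;U')=H(W)-2H(W\mid U)+H(W\mid U,U').$$

Let $H_2$ be the binary entropy. By subadditivity over coordinates and concavity,

$$H(W)\le MH_2(k/M)\le k\log\frac{eM}k,\qquad H(W\mid U,U')\le zH_2(k/z)\le k\log\frac{ez}k.$$

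Furthermore $H(W\mid U)=a_tH_2(\rho_t)\ge k\log(a_t/k)$. Using $k\le z$, $k\log(z/k)\le z$ and (16), we conclude that

$$I_t\le k\Big(2+\log\frac{M\rho_t}{a_t}+\log\frac zk\Big)\le2(a_t-a_{t+1})\Big(3+\log^+\frac{M\rho_t}{a_t}\Big).\tag{17}$$

*Choice of the rates.* Let $v=8M/(\theta s)\le M$. Take $\rho_t=\min\{1,v^2/(Ma_t)\}$ if $0<a_t\le v$, and $\rho_t=0$ otherwise. By (16) there are three phases:

- While $a_t>v$, the quantity $1/a_t$ grows by at least $1/(2M)$ per step. This lasts at most $2M/v+1$ steps.
- While $v^2/M<a_t\le v$, the quantity $a_t$ falls by at least $v^2/(2M)$ per step. This lasts at most $2M/v+1$ steps.
- Afterwards $a_t$ is at least halved at each step. It is at most $1/2$ within $\log_2M+2$ further steps.

The total is at most $\theta s/2+(1-\theta)(s+1)+4\le s$. Hence $a_s\le1/2$. Under the constructed law $Q$, the event $E$ that $x_0$ is hidden has $Q(E)\ge1/2$.

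By the chain rule and (17),

$$\mathrm{KL}\big(Q\,\|\,\mu^{\otimes(s+1)}\big)=\sum_{t<s}I_t\le2\int_0^v\Big(3+2\log\frac va\Big)\,da=10v.$$

Under the product law, $E$ has probability $g_s$. Data processing for the indicator of $E$ gives $Q(E)\log(1/g_s)\le10v+\log2$. Thus $g_s\ge e^{-20v}/4$, which proves (a). $\square$

**Proof of Prop. 6(b).** Let $b=2^k$. There are masks $\xi_1,\dots,\xi_M\in\{0,1\}^b$ that realize every pattern on every set of at most $n-1$ positions. Indeed, uniformly random masks fail to do so with probability at most

$$(2b)^{n-1}\exp(-M2^{1-n})\le2^{(k+1)(n-1)}e^{-2kn}<1.$$

Each sensor draws a uniform label $\zeta\in\{0,1\}^b$ and lets $y_m$ be the integer with binary expansion $\zeta\oplus\xi_m$. Each $f_m$ decodes to a label present in the network.

Fix a label $\zeta$ that is present. For every other label present, mark the first position where it differs from $\zeta$. Some mask makes $\zeta\oplus\xi_m$ equal to 1 at all marked positions, and then $f_m$ decodes to $\zeta$.

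Thus $\mathbf f$ reveals the number of distinct labels, which we output. Its absolute error is at most $n$, and also at most the number of pairs of sensors with equal labels. The mean square error is therefore at most $n\binom n22^{-b}\le n^32^{-b}$. $\square$
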